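# The Optimal Trade-off Between Spread and Accuracy in Decomposing the 1-Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive approximation algorithms for optimal transport are reliable on instances of small spread. Agarwal et al. (2023) therefore estimate the 1-Wasserstein distance by a sum of low-spread transport costs, losing a factor of $O(d\log_{\sqrt d/\varepsilon}\Delta)$ on $d$-dimensional inputs of spread $\Delta$. We ask how accurate any such sum can be. The instances may use arbitrary metrics, have arbitrary size, and depend nonlinearly on each distribution. For distributions on the Euclidean grid $\{0,\dots,m\}^d$, with $d\ge2$ and $m\ge d^3$, we prove that the best factor achievable with instances of spread $\kappa$ is
$$\Theta\left(1+\frac{\log m}{\log(1+\kappa/\sqrt d)}\right).$$
Thus the factor $d$ in the earlier bound can be removed, and the logarithm cannot. Known lower bounds become trivial at $\kappa=\sqrt d\log m$, whereas ours shows that a constant factor requires spread polynomial in $m$. The same formula holds for the $\ell_1$ norm with $d$ in place of $\sqrt d$.

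## 1 Introduction

The 1-Wasserstein distance $\mathcal W(\mu,\nu)$ is the least cost of moving one distribution onto another. Popular solvers (Cuturi (2013); Lahn et al. (2019)) approximate it up to $\varepsilon$ times the diameter of the input. This gives a constant relative error when the *spread*, the ratio of the largest to the smallest distance, is $O(1/\varepsilon)$.

To handle a larger spread $\Delta$, Agarwal et al. (2023) cut the input into instances of spread $O(d/\varepsilon)$, one for each cell of a random hierarchy of grids. They solve the instances independently and add up the costs. The result is an expected $O(d\log_{\sqrt d/\varepsilon}\Delta)$-approximation, and they name the factor $d$ as its limitation.

The solvers accept any cost matrix, so the instances need not come from grid cells. They could have higher dimension, or no geometric meaning at all. In this paper, we determine how much this freedom is worth.

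### 1.1 Problem Definition

An *instance* on a finite metric space $(Y,\rho)$ is a function $\eta:Y\to\mathbb R$ with sum zero. Its supply is $U(\eta)=\frac12\sum_y|\eta(y)|$. Its cost $\|\eta\|_Y$ is the least cost of transporting its positive part to its negative part. An additive algorithm with *precision* $\varepsilon$ returns a number between $\|\eta\|_Y$ and $\|\eta\|_Y+\varepsilon\,\mathrm{diam}(Y)\,U(\eta)$.

A *decomposition* of a finite metric space $X$ is a random finite list of pairs $(Y_i,\Phi_i)$, drawn independently of the input. Each $Y_i$ is a finite metric space. Each $\Phi_i$ is an arbitrary map from distributions on $X$ to real weights on $Y_i$ with a fixed total. The decomposition has *spread* $\kappa$ if every $Y_i$ has spread at most $\kappa$. It has *factor* $D$ if, for all $\mu$ and $\nu$,
$$\mathcal W(\mu,\nu)\le \mathbb E\sum_i\|\Phi_i(\nu)-\Phi_i(\mu)\|_{Y_i}\le D\,\mathcal W(\mu,\nu).$$
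The algorithm of Agarwal et al. has this form when cells are subdivided until each contains one point of $X$.

We write $\|\cdot\|$ for either the Euclidean or the $\ell_1$ norm on $\mathbb R^d$, and $\beta$ for the diameter of the unit cube. Thus $\beta=\sqrt d$ or $\beta=d$, respectively. The letter $C$ and all implicit constants are absolute.

### 1.2 Related Work

**Decompositions:** Random trees give decompositions with a logarithmic factor (Charikar (2002); Indyk & Thaper (2003)). Hierarchies of larger degree trade spread for accuracy (Agarwal & Varadarajan (2004); Indyk (2007); Agarwal et al. (2023)) and underlie the sketches of Andoni et al. (2009). The $(1+\varepsilon)$-approximations of Raghvendra & Agarwal (2020) and Beretta et al. (2025) are not decompositions, since their later steps depend on earlier answers.

**Lower Bounds:** A decomposition of spread $1$ is an embedding into $L_1$. Following Khot & Naor (2006) and Naor & Schechtman (2007), Gartland & Ostrovskii (2026) proved the tight bound $\Omega(\log m)$ for such embeddings of the planar grid. Gartland et al. (2026) proved $\Omega(d\log m)$ for the $d$-dimensional $\ell_1$ grid.

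A metric of spread $\kappa$ is within a factor $\kappa$ of a uniform metric, so these results give $D=\Omega(\beta\log m/\kappa)$. To our knowledge nothing stronger was known for arbitrary $Y_i$. In particular, a constant factor with spread $O(\log m)$ had not been ruled out in the plane.

### 1.3 Our Results

**Theorem 1.1.** *Let $d\ge2$, $m\ge d^3$ and $\kappa\ge1$. The best factor of a decomposition of $\{0,\dots,m\}^d$ with spread $\kappa$ is*
$$\Theta\left(1+\frac{\log m}{\log(1+\kappa/\beta)}\right).$$
*The upper bound is attained by a deterministic decomposition with linear maps.*

For Euclidean inputs and $\kappa=d/\varepsilon$, the optimum is $\Theta(1+\log_{\sqrt d/\varepsilon}m)$. This is the bound of Agarwal et al. without its leading factor $d$. The case $\kappa=1$ recovers the two 2026 theorems for $m\ge d^3$. The restriction can also be placed on the solver instead of on the spread.

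**Corollary 1.2.** *In the same setting, allow any spread, but solve each instance with precision $\varepsilon\le1$. The best factor that holds for all valid answers of the solver is $\Theta\big(1+\log m/\log(1+\frac1{\varepsilon\beta})\big)$.*

The optimal decomposition creates large instances. We can avoid this at the price of a smaller base in the logarithm.

**Theorem 1.3.** *Let $\mu,\nu$ be supported on $n$ points of $\mathbb R^d$ with pairwise distances in $[1,\Delta]$, and let $\varepsilon\le1/2$. With probability $3/4$, one can approximate $\mathcal W(\mu,\nu)$ within a factor $O(h)$, where $h=1+\log_{1/\varepsilon}\Delta$. The algorithm makes $O(h)$ non-adaptive calls to an additive algorithm for general costs, each with at most $n$ points and precision $\Omega(\varepsilon/d)$.*

**Overview of the Upper Bounds:** In a grid hierarchy, mass that crosses a cell boundary pays the diameter of the cell, and this causes the factor $d$. We instead use one instance per scale, covering the whole space. Its distances are truncated from above, and its input is blurred below that scale. Neither operation increases the expected cost.

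**Technical Challenge:** Lower bounds for $L_1$ prove a scalar inequality and sum it over coordinates. A general transport cost does not split in this way. Indeed, Wasserstein spaces over Hamming cubes contain $\ell_\infty^k$ for every $k$ (Bourgain (1986)).

We work in the dual, where each point $y\in Y$ defines a multiscale demand in the unit cube. We must route these demands by flows that vary slowly with $y$. Routing each scale separately loses a factor equal to the number of scales. So we switch off every path that passes near a comparable demand of finer scale. At any location, the surviving flows then decrease geometrically, and only $O(\log(2+\kappa/\beta))$ of them matter. The unrouted demand is a contraction of the original and can be absorbed.

Suppressing coarse scales where fine ones are large, and then correcting the remainder, is the strategy of Bourgain & Brezis (2003) for the equation $\operatorname{div}V=F$. The new part is to control how the flow depends on the demand, uniformly in $d$. Our test functions and the isoperimetric Lemma 4.3 adapt those of Gartland et al. (2026).

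**Limitations:** The lower bound concerns sums of costs with guarantees in expectation. Its hard inputs can occupy the entire grid. It does not cover the $O(d\log\log n)$ matching algorithm of Agarwal et al., which uses large spread on sparse instances. For Euclidean inputs, we do not know how to attain Theorem 1.1 for every $\kappa$ with instances of polynomial size.

## 2 Preliminaries

By Kantorovich duality, $\|\eta\|_Y$ is the maximum of $\sum_yg(y)\eta(y)$ over 1-Lipschitz functions $g$. If all distances are at least $1$, then $U(\eta)\le\|\eta\|_Y$. Adding $\lambda$ to every nonzero distance adds exactly $\lambda U(\eta)$ to the cost.

### 2.1 Precision and Spread

These facts give Corollary 1.2 from Theorem 1.1. The largest valid answer of a solver with precision $\varepsilon$ is the exact cost under the metric $\rho+\varepsilon\,\mathrm{diam}(Y)$, whose spread is at most $2/\varepsilon$. This gives the lower bound. On instances of spread $1/\varepsilon$, the solver is a 2-approximation, which gives the upper bound.

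### 2.2 Linearization and Smoothing

We use two known results, both presented in Giladi et al. (2012).

**Lemma 2.1** (Heinrich & Mankiewicz (1982)). *If a ball of a finite-dimensional normed space $E$ embeds into a Banach space with distortion $D$, then $E$ embeds linearly into that space with distortion at most $2D$.*

**Lemma 2.2** (Begun (1999)). *Let $K\subset\mathbb R^d$ be convex and let $B_r$ be the ball of radius $r$. Suppose $\psi$ maps $K+B_r$ into a Banach space and $\|\psi(x)-\psi(x')\|\le L(\|x-x'\|+\lambda)$. Then the average of $\psi$ over $x+B_r$ is an $L(1+\frac{d\lambda}{2r})$-Lipschitz function of $x\in K$.*

## 3 Decompositions without the factor $d$

Write $\eta=\nu-\mu$ and $\mathcal W=\mathcal W(\mu,\nu)$. The constructions combine multiscale smoothing, as in Shirdhonkar & Jacobs (2008), with truncated costs, as in Pele & Werman (2009).

### 3.1 An Optimal Decomposition

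In this section, we prove the upper bound of Theorem 1.1. Let $X=\{0,\dots,m\}^d$, let $q\ge3$ be an integer, and put $h=\lceil\log_qm\rceil$.

**Blurring:** For an integer $\sigma\ge1$, let $\vartheta$ be the unit vector in $\ell_2(\mathbb Z)$ proportional to $(\sigma-|i|)_+$. Since $\sum_i(\sigma-|i|)_+^2\ge2\sigma^3/3$, a unit shift moves $\vartheta$ by at most $\sqrt3/\sigma$. Hence its inner product with its shift by $t$ is nonnegative and at least $1-3t^2/(2\sigma^2)$.

Let $N$ be the product distribution on $\mathbb Z^d$ with marginals $\vartheta^2$. Multiplying the inner products shows that a shift by $v$ moves $\sqrt N$ by at most $\sqrt3\|v\|_2/\sigma$ in $\ell_2$. By Cauchy–Schwarz, it moves $N$ by at most $2\|v\|/\sigma$ in total variation. Let $N_j$ be this distribution for $\sigma=q^j$, so that $N_0$ is a point mass.

**Creating the instances:** For $0\le j\le h$, take the instance $N_j*\eta$ on $Y_j=X+\mathrm{supp}\,N_j$. Distinct points are at distance
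$$\rho_j(y,y')=q^j+\min\{\|y-y'\|,\ \beta q^{j+1}\}.$$
The spread is at most $1+\beta q$. Let $w_j$ be the cost.

**Quality of Approximation:** Convolution does not increase transport cost. Applying the total variation bound to each edge of an optimal plan gives $U(N_j*\eta)\le2\mathcal W/q^j$. Therefore $w_j\le3\mathcal W$.

Let $f$ be an optimal potential for $\eta$, extended to a 1-Lipschitz function on $\mathbb Z^d$. Put $f_0=f$ and $f_{j+1}=N_j*f_j$. The $N_j$ are symmetric and $f_1=f$, so telescoping gives
$$\mathcal W=\sum_{j=0}^{h-1}\langle f_j-N_{j+1}*f_j,\ N_j*\eta\rangle+\langle f_h,\ N_h*\eta\rangle .$$
The function $f_j-N_{j+1}*f_j$ is 2-Lipschitz and bounded by $\beta q^{j+1}$, so it is 2-Lipschitz for $\rho_j$. The function $f_h$ is 1-Lipschitz for $\rho_h$, because points of $Y_h$ differ in norm by at most $\beta(m+2q^h)\le\beta q^{h+1}$. Thus
$$\mathcal W\le2\sum_jw_j\le6(h+1)\mathcal W.$$

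If $\kappa\ge4\beta$, take $q=\lfloor(\kappa-1)/\beta\rfloor$. Otherwise take $q=3$ and replace $\rho_j$ by $\max\{\rho_j,\mathrm{diam}(Y_j)/\kappa\}$, which multiplies costs by at most $4\beta/\kappa$. Both cases give the claimed factor.

### 3.2 A Decomposition with Small Instances

We now prove Theorem 1.3. With probability $0.99$, a Gaussian matrix embeds $\ell_2^d$ into $\ell_1^{O(d)}$ with distortion 2 (Figiel et al. (1977)). So it suffices to treat the $\ell_1$ norm. Let $X$ be the support, $q=\lceil1/\varepsilon\rceil$ and $H=\lceil\log_q2\Delta\rceil$.

**Creating the instances:** Take nested grids $\mathbb G_1,\mathbb G_2,\dots$ of side lengths $q,q^2,\dots$, with a common shift uniform in $[0,q^H)^d$. Let $\pi_j$ map a point to the center of its cell in $\mathbb G_j$, and let $\pi_0$ be the identity. For $0\le j<H$, let $w_j$ be the cost of $\pi_j\eta$ under the metric $\min\{\|y-y'\|_1,\lambda_j\}$, where $\lambda_j=dq^{j+1}$. The spread is at most $dq$, so precision $1/(dq)$ gives $w_j$ within a factor 2.

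**Quality of Approximation:** Let $W_j$ be the untruncated cost of $\pi_j\eta$. Then $W_0=\mathcal W$. Also $W_{H-1}=w_{H-1}$, since $\Delta+dq^{H-1}\le\lambda_{H-1}$. Given $\mathbb G_j$, the map $\pi_{j+1}$ preserves every $\ell_1$ distance on $\pi_j(X)$ in expectation. Hence $\mathbb Ew_j\le\mathbb EW_j\le\mathcal W$, and $\sum_jw_j\le9H\mathcal W$ with probability at least $8/9$.

Split an optimal plan for $w_j$ into its untruncated edges, of total cost $c$, and its truncated edges, of total mass $U$. Then $w_j=c+\lambda_jU$. Let $z_j$ be the cost of the untruncated edges after applying $\pi_{j+1}$, so that $\mathbb E[z_j\mid\mathbb G_1,\dots,\mathbb G_j]\le w_j$.

Moving the endpoints of the truncated edges by $\pi_{j+1}$ costs at most $\lambda_jU$. By the triangle inequality, the moved endpoints form an instance of cost at most $W_{j+1}+z_j$. So $W_j\le w_j+z_j+W_{j+1}$, and therefore $\mathcal W\le\sum_jw_j+\sum_jz_j$.

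Let $e_j$ indicate the event $w_0+\dots+w_j\le\mathcal W/10$. Then $\mathbb E\sum_je_jz_j\le\mathbb E\sum_je_jw_j\le\mathcal W/10$. If $\sum_jw_j\le\mathcal W/10$, then $\sum_je_jz_j\ge9\mathcal W/10$, which has probability at most $1/9$. The total failure probability is below $1/4$, and Theorem 1.3 follows.

## 4 A matching lower bound

In this section, we prove the lower bound of Theorem 1.1. Put
$$p=\max\{2,d/4\},\qquad I=\{k\in\mathbb N:\ d\le2^k\le m/(16d)\}.$$
Note that $2\le p\le d\le4p$. A *cell* of level $k\in I$ is a dyadic subcube $Q$ of $[0,1]^d$ with side length $\ell_Q=2^{-k}$. The symbol $\mathbb E_v$ denotes the average over a uniform $v\in[-1,1]^d$.

**Loads:** A *load* $F$ assigns to each cell $Q$ a bounded function $F_Q$ that is supported on $Q$ and has integral zero. Define
$$a_F(Q)=\ell_Q\sup|F_Q|,\qquad \|F\|_p=\max_{k\in I}\Big(\sum_{Q\text{ of level }k}a_F(Q)^p\Big)^{1/p},\qquad\langle F,f\rangle=\sum_Q\int F_Qf .$$
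The following three lemmas are proved in Appendix A.

**Lemma 4.1** (Test functions). *For each $k\in I$ there is a random function $b_k$, with finitely many outcomes and integral zero on every cell of level $k$, such that:*

1. *$\mathbb E\int|b_k|=2^{k+1}$;*
2. *$\mathbb E\sup_f\int fb_k\ge\beta/2$, where $f$ ranges over 1-Lipschitz functions;*
3. *for any random variables $g_k$ with $|g_k|\le1$, the load given by $F_Q=\mathbb E[g_kb_k]\mathbf 1_Q$ for $Q$ of level $k$ has $\|F\|_p\le C$.*

**Lemma 4.2** (Stable routing). *Fix $\tau\ge0$. To each load $F$ one can assign a bounded function $S_F(x,v)$ and loads $R_F,Z_F$ such that, for every Lipschitz $f$,*
$$\langle F,f\rangle=\int\mathbb E_v\big[S_F(x,v)\,\partial_vf(x)\big]dx+\langle R_F,f\rangle+\langle Z_F,f\rangle.\tag{1}$$
*Moreover:*

1. *if $\|F\|_p,\|F'\|_p\le B$ and $\|F-F'\|_p\le\delta$ with $\delta>0$, then $|S_F-S_{F'}|\le C\delta\log\big(2+\frac{B}{\max\{\delta,\tau\}}\big)$;*
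2. *$\|R_F-R_{F'}\|_p\le\frac12\|F-F'\|_p$;*
3. *$\|Z_F\|_{2p}\le2\sqrt{\tau\|F\|_p}$.*

**Lemma 4.3** (Small loads). *If $d\ge8$, then every load $Z$ and Lipschitz $f$ satisfy $|\langle Z,f\rangle|\le\frac8d\|Z\|_{2p}\sum_{j=1}^d\int|\partial_jf|$.*

**A Sobolev inequality for transport costs:** For a Lipschitz map $u$ from $[0,1]^d$ to the instances on $Y$, define
$$\mathcal E(u)=\int\Big(\mathbb E_v\|\partial_vu(x)\|_Y+\frac\beta d\sum_{j=1}^d\|\partial_ju(x)\|_Y\Big)dx.$$

**Lemma 4.4.** *If $Y$ has spread at most $\kappa$, then*
$$\sum_{k\in I}\mathbb E\Big\|\int b_ku\Big\|_Y\le C\log(1+\kappa/\beta)\,\mathcal E(u).$$

*Proof.* Scale $Y$ so that its distances lie in $[1,\kappa]$, and let $u_y(x)$ be the weight of $y$ in $u(x)$. Call a family of loads $(F^y)_{y\in Y}$ *admissible* if $\|F^y-F^{y'}\|_p\le\rho(y,y')$ for all $y,y'$. Let $\Lambda$ be the supremum of $\sum_y\langle F^y,u_y\rangle$ over admissible families. Since $\sum_yu_y=0$, we may subtract one member from all the others and assume $\|F^y\|_p\le\kappa$. In particular, $\Lambda$ is finite.

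Let $g_k$ be an optimal potential for the random instance $\int b_ku$. Put $F^y_Q=\mathbb E[g_k(y)b_k]\mathbf 1_Q$ for $Q$ of level $k$. Then $\sum_y\langle F^y,u_y\rangle$ is the left side of the claim. By Lemma 4.1, the family $(F^y/C)$ is admissible. So it suffices to bound $\Lambda$.

When $d\ge8$, Lemma 4.3 and the inequality $\sum_y|\partial_ju_y|\le2\|\partial_ju\|_Y$ give, for any loads $Z^y$,
$$\sum_y\langle Z^y,u_y\rangle\le\frac{16}\beta\max_y\|Z^y\|_{2p}\;\mathcal E(u).\tag{2}$$
If $d\ge8$ and $\kappa<\beta$, apply (2) to $F^y$ itself. Since $\|F^y\|_{2p}\le\kappa$, we get $\Lambda\le16(\kappa/\beta)\mathcal E(u)$, as required.

Otherwise set $\tau=0$ if $d<8$, and $\tau=\beta^2/\kappa$ if $d\ge8$. In both cases
$$\log\big(2+\kappa/\max\{1,\tau\}\big)\le C\log(1+\kappa/\beta).$$
Take an admissible family, apply (1) to each pair $(F^y,u_y)$, and sum over $y$. We bound the three resulting terms.

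- For fixed $(x,v)$, the function $y\mapsto S_{F^y}(x,v)$ is $C\log(1+\kappa/\beta)$-Lipschitz. By duality, the first term is at most $C\log(1+\kappa/\beta)\mathcal E(u)$.
- The family $(2R_{F^y})$ is admissible, so the second term is at most $\Lambda/2$.
- The third term vanishes if $d<8$. Otherwise $\|Z_{F^y}\|_{2p}\le2\beta$, and (2) bounds the term by $32\,\mathcal E(u)$. In this case $\kappa\ge\beta$.

Hence $\Lambda\le C\log(1+\kappa/\beta)\mathcal E(u)+\Lambda/2$. ∎

**Bounding the factor:** Consider a decomposition of the grid $X$ with spread $\kappa$ and factor $D$. Let $\mathcal Z$ be the Banach space of random lists of instances on the spaces $Y_i$, normed by expected total cost. The distributions on $X$ embed into $\mathcal Z$ with distortion $D$, and they contain a ball around the uniform distribution. By Lemma 2.1, there is a linear map $\Psi$ with
$$\|\eta\|_X\le\|\Psi\eta\|_{\mathcal Z}\le2D\|\eta\|_X.$$

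Rescale $X$ to span $[-\frac12,\frac32]^d$. Let $\pi(x)$ be the point of $X$ nearest to $x$, so that $\|\pi(x)-x\|\le\beta/m$. Let $\zeta$ be uniform in the ball of radius $r=d\beta/m\le\frac12$, and fix $x_0\in X$. For $x\in[0,1]^d$, define
$$u(x)=\mathbb E_\zeta\,\Psi(\mathbf 1_{\pi(x+\zeta)}-\mathbf 1_{x_0}).$$
Lemma 2.2, with $L=2D$ and $\lambda=2\beta/m$, shows that $u$ is $4D$-Lipschitz. It is a finite combination of fixed vectors with Lipschitz coefficients. So each component $u^i$, with values in the instances on $Y_i$, is Lipschitz, and $\mathbb E\sum_i\|\partial_vu^i(x)\|_{Y_i}\le4D\|v\|$ for almost every $x$. It follows that $\mathbb E\sum_i\mathcal E(u^i)\le8D\beta$.

Next, $\int b_ku=\Psi b_k'$, where $b'_k$ is the image of $b_k$ under the random map $x\mapsto\pi(x+\zeta)$. This map moves points by at most $2d\beta/m$. By Lemma 4.1 and the definition of $I$,
$$\mathbb E\Big\|\int b_ku\Big\|_{\mathcal Z}\ge\mathbb E\|b_k'\|_X\ge\frac\beta2-2^{k+1}\cdot\frac{2d\beta}m\ge\frac\beta4.$$
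Apply Lemma 4.4 to each $u^i$, sum over $i$, and take expectations. This gives
$$|I|\le CD\log(1+\kappa/\beta).$$
Since $m\ge d^3$, we have $|I|\ge\frac13\log_2m-5$. Together with $D\ge1$, this proves the lower bound for $m\ge2^{30}$. For smaller $m$, both $m$ and $\beta$ are bounded and $D\ge1$ suffices. This completes the proof of Theorem 1.1.

## A Missing details of Section 4

### A.1 Proof of Lemma 4.1

Let $\ell=2^{-k}$. At most $2^d\binom{3d}{d}\le16^d$ integer vectors have $\ell_1$ norm at most $2d$. So we can greedily color the cells of level $k$ with $16^d$ colors such that centers of equal color are at $\ell_1$ distance at least $2d\ell$. In either norm these centers are at least $2\beta\ell$ apart, so the cells themselves are at least $\beta\ell$ apart.

Choose a color uniformly. For each cell $Q$ of that color, choose an independent uniform $\sigma_Q\in\{\pm1\}^d$. Let $Q^\sigma$ be the subcube of side $\ell/2$ lying in direction $\sigma$ from the center $c_Q$. Define
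$$b_k=\frac{32^d}{\ell}\sum_{Q\text{ chosen}}\big(\mathbf 1_{Q^{\sigma_Q}}-\mathbf 1_{Q^{-\sigma_Q}}\big).$$
For each $x$, we have $b_k(x)\ne0$ with probability $2\cdot32^{-d}$. Hence $\mathbb E|\ell b_k(x)|=2$, which gives part 1, and $\mathbb E(\ell b_k(x))^2=2\cdot32^d$.

For part 2, put $f(x)=\frac\beta d\langle\sigma_Q,x-c_Q\rangle$ on each chosen cell. It is 1-Lipschitz on that cell and bounded by $\beta\ell/2$. It is therefore 1-Lipschitz on the union of the chosen cells, and extends to $\mathbb R^d$. Its averages on $Q^{\pm\sigma_Q}$ are $\pm\beta\ell/4$, so $\mathbb E\int fb_k=\beta/2$.

For part 3, the first moment gives $a_F(Q)\le2$. For points $x_Q$ in distinct cells, the variables $b_k(x_Q)$ are orthogonal. Bessel's inequality gives $\sum_Qa_F(Q)^2\le2\cdot32^d$. Thus $\|F\|_p\le2\cdot32^{d/p}\le2\cdot32^4$. ∎

### A.2 Proof of Lemma 4.2

**Local size:** Put $\omega=2^{1/8}$. The *depth* of a cell $J\subseteq Q$ is the difference of their levels. Define
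$$M_F(Q)=\Big(\sum_{J\subseteq Q}\big(\omega^{-\mathrm{depth}(J)}a_F(J)\big)^p\Big)^{1/p}.$$
This is a seminorm in $F$, and $M_F(Q)\ge a_F(Q)$. From the definition and $\sum_{t\ge0}\omega^{-pt}\le7$,
$$\Big(\sum_{Q\text{ of level }k}M_F(Q)^p\Big)^{1/p}\le3\|F\|_p,\qquad\sum_{J\subseteq Q\text{ of depth }t}M_F(J)^p\le\omega^{pt}M_F(Q)^p.\tag{3}$$

**Paths:** Fix a cell $Q$. For $x\in Q$ and $v\in[-1,1]^d$, let $\gamma_{x,v}:[0,1]\to Q$ start at $x$ with velocity $\ell_Qv$ and reflect at the faces of $Q$. Equivalently, it is the straight path folded into $Q$ coordinate by coordinate. Write $\int d\gamma$ for $\int_Q\mathbb E_v\,dx$. Each coordinate unfolds to a rotation of a circle of length $2\ell_Q$. This gives two facts.

- **(P1)** For each $s$, the state $(\gamma(s),\dot\gamma(s)/\ell_Q)$ has the same law as $(x,v)$. The reversal $\gamma\mapsto\bar\gamma$ preserves $d\gamma$.
- **(P2)** Given $\gamma(0)$, the point $\gamma(1)$ is uniform in $Q$.

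By (P2) and $\int F_Q=0$,
$$\int F_Qf=\int F_Q(\gamma(0))\,\big[f(\gamma(0))-f(\gamma(1))\big]\,d\gamma.\tag{4}$$

We also need to know that few paths meet a small cell. If $J_0\subset Q$ has depth $t$, then
$$\sum_{J\subset Q\text{ of depth }t}\ \sup_{x\in J}\ \Pr_v[\gamma_{x,v}\text{ meets }J_0]\le5^d\,2^{t+1}.\tag{5}$$
To see this, scale $Q$ to the unit cube and suppose $\gamma_{x,v}(s)\in J_0$ with $x\in J$. Let $s'$ be the multiple of $2^{-t}$ nearest to $s$. Folding is 1-Lipschitz, so for every $x'\in J$ the point $\gamma_{x',v}(s')$ lies in the fivefold dilate of $J_0$. Take a union bound over the $2^t+1$ values of $s'$, average over $x'\in J$, and sum over $J$. By (P1), each value of $s'$ contributes at most $5^d$.

**Switching paths off:** Let $t_0\ge1$ be an absolute constant, fixed below. Let $\chi$ equal $1$ on $[0,\frac14]$, equal $0$ on $[\frac12,\infty)$, and be linear in between. For $t\ge t_0-1$, let $H^t(\gamma)$ be the maximum of $\tau$ and of the values $M_F(J)$ over the cells $J\subset Q$ that meet $\gamma$ and have depth in $[t_0,t]$. Define
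$$\phi_F^t(\gamma)=F_Q(\gamma(0))\,\chi\big(H^t(\gamma)/M_F(Q)\big).$$
If $M_F(Q)=0$, then $F_Q=0$ and we set every quantity attached to $Q$ to zero. There are finitely many levels, so $\phi^t_F$ eventually equals a function $\phi_F$.

On the convex set $\{|\alpha|\le M,\ H\ge0\}$, the function $\alpha\chi(H/M)$ has partial derivatives in $\alpha,H,M$ bounded by $1,4,2$. Write $G=F-F'$. Taking $\alpha=\ell_QF_Q(\gamma(0))$ and using (3), we obtain
$$\ell_Q\,|\phi^t_F-\phi^t_{F'}|\le7\max_{\mathrm{depth}(J)\le t}M_G(J)\le7\min\{\omega^tM_G(Q),\ 3\|G\|_p\}.\tag{6}$$

Put $r_F^t=\phi_F^{t-1}-\phi_F^t$, and substitute into (4) the identity
$$F_Q(\gamma(0))=\phi_F(\gamma)+\sum_{t\ge t_0}r_F^t(\gamma)+\big(F_Q(\gamma(0))-\phi_F^{t_0-1}(\gamma)\big).$$
After summing over $Q$, the three parts will give the three terms of (1).

**The flow $S_F$:** Let $\gamma^s$ be the path in $Q$ whose state at time $s$ is $(x,v)$. Define
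$$S_{F,Q}(x,v)=-\ell_Q\int_0^1\phi_F(\gamma^s)\,ds,\qquad S_F(x,v)=\sum_{Q\ni x}S_{F,Q}(x,v).$$
Integrating $\nabla f$ along each path and using (P1) gives the first term of (1).

Fix $(x,v)$, and list the cells with $S_{F,Q}(x,v)\ne0$ as $Q_0\supset Q_1\supset\cdots$. Every $\gamma^s$ passes through $x$, so it meets all the cells containing $x$. The definition of $\chi$ and (3) now give
$$2\tau<M_F(Q_i)\le3B,\qquad M_F(Q_{i+t_0})<\tfrac12M_F(Q_i).$$
So at most $Ct_0\log(2+B/\max\{\delta,\tau\})$ of these values exceed $\delta$, and the others sum to at most $2t_0\delta$. The same holds for $F'$. Also $|S_{F,Q}|\le M_F(Q)$, and (6) gives
$$|S_{F,Q}-S_{F',Q}|\le\min\{21\delta,|S_{F,Q}|\}+\min\{21\delta,|S_{F',Q}|\}.$$
Summing over $Q\ni x$ proves part 1.

**The remainder $R_F$:** By reversal, the contribution of $r^t_F$ to (4) is $\int R^t_{F,Q}f$, where
$$R^t_{F,Q}(x)=\mathbb E_v\big[r_F^t(\gamma_{x,v})-r_F^t(\bar\gamma_{x,v})\big].$$
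This function has integral zero on $Q$. Put $g=R^t_{F,Q}-R^t_{F',Q}$.

If $r^t_F(\gamma)\ne0$, then $\gamma$ meets a cell $J$ of depth $t$ with $M_F(J)>M_F(Q)/4$. By (3), there are at most $2(4\omega^t)^p$ such cells for $F$ and $F'$ together. Let $P(x)$ be the probability that $\gamma_{x,v}$ meets one of them. Then (6) gives $\ell_Q|g(x)|\le28\,\omega^tM_G(Q)P(x)$. Using $P^p\le P$ and (5),
$$A:=\Big(\sum_{J\text{ of depth }t}\big(\ell_J\sup_J|g|\big)^p\Big)^{1/p}\le C\,2^{-t}\omega^{2t}\,(5^d2^t)^{1/p}M_G(Q)\le C\,2^{-t/4}M_G(Q).\tag{7}$$
The last step uses $p\ge2$ and $d\le4p$.

We turn each $R^t_{F,Q}$ into a load by the following linear rule, described for a function $g$ of integral zero on $Q$. A cell $J$ of depth $t$ receives $(g-\mathrm{avg}_Jg)\mathbf 1_J$. A cell $J\subseteq Q$ of smaller depth receives the function equal to $\mathrm{avg}_{J'}g-\mathrm{avg}_Jg$ on each child $J'$. These pieces $g_J$ have integral zero and sum to $g$.

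At depth $t$, the numbers $\ell_J\sup|g_J|$ have $\ell_p$ norm at most $2A$. At depth $i<t$, we use
$$\sup|g_J|\le2(\ell_J/2)^{-d/p}\|g\|_{L^p(J)},\qquad\|g\|_{L^p(Q)}\le(2^{-t}\ell_Q)^{d/p-1}A.$$
Since $1\le d/p\le4$, the $\ell_p$ norm at depth $i$ is at most $2^{1+d/p}\,2^{-(t-i)(d/p-1)}A\le32A$.

Let $R_F$ be the sum of these loads over all $Q$ and all $t\ge t_0$. For fixed $t$, each level receives pieces from cells $Q$ of at most $t+1$ different levels. Cells of one level are disjoint, so (7) and (3) give
$$\|R_F-R_{F'}\|_p\le C\sum_{t\ge t_0}(t+1)2^{-t/4}\,\|G\|_p.$$
Here $C$ does not depend on $t_0$. A large enough absolute constant $t_0$ proves part 2.

**The small load $Z_F$:** The last part of the identity equals $\big(1-\chi(\tau/M_F(Q))\big)F_Q(\gamma(0))$. By (4), it contributes $\langle Z_F,f\rangle$, where $(Z_F)_Q=\big(1-\chi(\tau/M_F(Q))\big)F_Q$. This function vanishes unless $M_F(Q)<4\tau$. Hence $a_{Z_F}(Q)^2\le4\tau\,a_F(Q)$, which proves part 3. ∎

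### A.3 Proof of Lemma 4.3

Here $2p=d/2$. Assume $\|Z\|_{2p}\le1$. For a set $A$, let $\mathrm{Per}(A)$ be the sum over $j$ of the variation of $\mathbf 1_A$ in direction $j$ inside the open unit cube. By the coarea formula, it suffices to prove $|\langle Z,\mathbf 1_A\rangle|\le8\,\mathrm{Per}(A)/d$. Loads have integral zero, so we may pass to the complement and assume that $A$ has volume $s^d\le\frac12$.

Let $Z_k$ be the sum of the $Z_Q$ over the cells of level $k$. Then $\|Z_k\|_\infty\le2^k$ and $\|Z_k\|_{L^{d/2}}\le2^{-k}$. By Hölder's inequality, and because $2^k\ge d$ for $k\in I$,
$$|\langle Z,\mathbf 1_A\rangle|\le\sum_{k\in I}\min\{2^ks^d,\ 2^{-k}s^{d-2}\}\le\min\{4s^{d-1},\ 2s^{d-2}/d\}.\tag{8}$$

For a smooth function $f$ on the cube, $|f(x)|\le\int_0^1(|f|+|\partial_jf|)\,dx_j$ for each $j$. The Loomis–Whitney and arithmetic–geometric mean inequalities then give the first inequality below. Averaging one coordinate at a time gives the second:
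$$\|f\|_{d/(d-1)}\le\|f\|_1+\frac1d\sum_j\|\partial_jf\|_1,\qquad\Big\|f-\int f\Big\|_1\le\sum_j\|\partial_jf\|_1.$$
Approximating $\mathbf 1_A$ by smooth functions, we get $s^{d-1}\le s^d+\mathrm{Per}(A)/d$ and $s^d\le\mathrm{Per}(A)$. If $s\le\frac12$, the first of these gives $4s^{d-1}\le8\,\mathrm{Per}(A)/d$. If $s>\frac12$, the second gives $2s^{d-2}/d\le8\,\mathrm{Per}(A)/d$. In both cases (8) completes the proof. ∎
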